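\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\N}{\operatorname{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{A short proof of the threshold for network recovery\\ from voter model dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Ha and Sol\'e-Pi showed that a directed \ER{} graph $G^*\sim\mathcal G(n,p)$ of polynomial average degree can be recovered exactly from $M$ voter model trajectories of length $T$ if and only if $M\cdot\min\{T,n\}$ is at least of order $n^2p^2\log n$, and that recovery is then efficient. We give a short proof of both directions. The algorithm rests on one covariance identity. The lower bound follows from Fano's inequality for a single hidden edge, with the information gained in each round charged to a potential function. The proof needs only $(\log n)^6\le np\le n/2$, gives universal constants, and also yields the lower bound for undirected graphs, which those authors left open.
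\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and main results}

In the \emph{voter model} \cite{CS73,HL75}, the vertices of a network repeatedly copy the opinions of random neighbors. We consider the problem of reconstructing the network from a record of these opinions.

Let $G^*\sim\mathcal G(n,p)$ be the random directed graph on $[n]$ that contains each edge $i\to j$, $i\ne j$, independently with probability $p$. Write $\N_i$ for the out-neighborhood of $i$, and $d_i=|\N_i|$. A trajectory starts from a uniform $x^{(0)}\in\{\pm1\}^n$. In round $t+1$, the vertices $i$ independently choose a uniform $j\in\N_i$ and set $x_i^{(t+1)}=x_j^{(t)}$. (If $\N_i$ is empty, $i$ keeps its opinion.) An estimator knows $n$ and $p$ and receives
\[
\mathbf X=\big(x_m^{(t)}:1\le m\le M,\ 0\le t\le T\big),
\]
which consists of $M\ge1$ trajectories of length $T\ge 1$, independent given $G^*$. We assume throughout that
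\begin{equation}\label{eq-range}
(\log n)^6\le np\le n/2,
\end{equation}
and that $n$ exceeds a universal constant. The first theorem gives a sufficient condition for recovery.

\begin{theorem}\label{thm-positive}
Let $C=10^8$. If
\begin{equation}\label{eq-positive}
M\cdot\min\{T,n\}\ge Cn^2p^2\log n,
\end{equation}
then some estimator $\widehat G=\widehat G(\mathbf X)$, computable in time $\widetilde O(n^4p^2)$, satisfies $\Pb[\widehat G=G^*]\ge0.9$.
\end{theorem}

The second shows that only the constant in \eqref{eq-positive} can be improved.

\begin{theorem}\label{thm-negative}
Let $c=10^{-5}$. If
\begin{equation}\label{eq-negative}
M\cdot\min\{T,n\}\le cn^2p^2\log n,
\end{equation}
then every estimator $\widetilde G=\widetilde G(\mathbf X)$ satisfies $\Pb[\widetilde G=G^*]\le0.1$.
\end{theorem}

These theorems are due to Du, Ha and Sol\'e-Pi \cite[Theorems 1.1 and 1.2]{DHS25} in the range $np\ge n^\delta$, $p\le c_0$. There $\delta>0$ is fixed, $c_0$ is a small universal constant, and $C,c$ depend on $\delta$. For large $n$ that range lies inside \eqref{eq-range}, so the statements above contain theirs.\footnote{The finitely many remaining $n$ are absorbed into constants depending on $\delta$. Decreasing $c$ makes \eqref{eq-negative} void. Increasing $C$ makes $M$ so large that the empirical means of $x_{m,i}^{(1)}x_{m,j}^{(0)}$ reveal $G^*$ with probability $0.9$, since their expectations are at least $1/n$ on edges and $0$ on the other pairs $i\ne j$.} Our main contribution is a simpler proof. It uses no earlier result about the voter model. Its outside tools are the Azuma--Hoeffding and matrix Bernstein inequalities and the basic properties of the Kullback--Leibler divergence $\KL$.

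\subsection{Background and related work}

\textbf{The earlier proof}. The only proof of the threshold that we know is that of \cite{DHS25}. Its positive part uses the duality with coalescing random walks, together with mixing and meeting estimates, to show that certain time-lagged correlations form two clusters. Its negative part shows that rewiring some edge increases the likelihood. This involves a coalescence bound adapted from \cite{Oli13}, a comparison of every neighborhood with the whole graph, a multi-scale analysis near consensus, and a conditional second-moment argument supported by Berry--Esseen and local limit theorems. None of these steps is needed here.

We do keep several ideas from \cite{DHS25}: restricting to a class of admissible graphs, splitting lagged correlations into martingale and drift parts, and perturbing the graph at one edge. That paper also identifies the singular role of neighborhoods with exactly one dissenting opinion.

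\medskip\noindent
\textbf{Voter model on finite graphs}. It is classical that the average opinion under the stationary distribution is a martingale; see for instance \cite{HP01}. Berenbrink, Giakkoupis, Kermarrec and Mallmann-Trenn \cite{BGKM16} bounded the consensus time with a square-root potential and a cubic Taylor bound, and Cooper and Rivera \cite{CR16} used such a potential for general linear voting rules. The drift computation in Lemma~\ref{lem-potential} follows their method. We apply it over a finite horizon to bound accumulated information.

\medskip\noindent
\textbf{Learning from dynamics}. Vojnovic and Zhou \cite{VZ22} treat the voter model as a random linear system. They bound the Frobenius error in estimating its interaction matrix and prove a lower bound for locally stable estimators. Fano's inequality with an auxiliary reference law is a standard tool \cite{YB99}. Recent applications to trajectories include Hawkes networks \cite{LBB26} and Glauber dynamics \cite{SWMM26}.

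\subsection{Heuristics and challenges}

Write $d=np$. One edge changes one update probability by about $1/d$, so a round should carry information of order $d^{-2}$ about that edge. Locating the edge takes information of order $\log n$, and a trajectory freezes after order $n$ rounds. This suggests the threshold.

Each direction has one obstacle. For the algorithm, the opinions develop a common bias whose effect on the correlations exceeds the signal $1/d$. For the lower bound, a round can carry more information than $d^{-2}$. If $j$ is the only dissenter in $\N_i$ and $i$ copies it, the outcome would be impossible without the edge $i\to j$. Such neighborhoods become common near consensus.

\subsection{Technical overview}

For Theorem~\ref{thm-positive}, we subtract from every opinion the average opinion of the \emph{preceding} round. The lagged product of two such centered opinions has an explicit conditional mean, given in \eqref{eq-identity}. It consists of the signal and an error of order $o(1/d)$, so an explicit threshold separates edges from non-edges.

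For Theorem~\ref{thm-negative}, we delete a uniformly random edge of $G^*$ and compare the data with a slightly noisy voter model on the remaining graph. Given $G^*$, the deleted edge is independent of the data, so we can average over it at a fixed configuration $x$. The first-order terms cancel, and the divergence in one round is $O(d^{-2}/\sigma(x))$, where $\sigma(x)$ is the standard deviation of the opinions (Lemma~\ref{lem-step}). In the same round a bounded potential gains $\Omega(n^{-1}/\sigma(x))$ in expectation (Lemma~\ref{lem-potential}). The total divergence is therefore bounded by a telescoping sum. This one estimate covers short trajectories, long trajectories and the phase near consensus.

\subsection{Extensions and further questions}

In \cite{DHS25} it is observed that the positive result carries over to undirected graphs, and the same is predicted for the negative result. Our argument confirms this; the few changes are given in Appendix~\ref{app-undirected}.

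\begin{theorem}\label{thm-undirected}
Theorems~\ref{thm-positive} and~\ref{thm-negative} hold, with the same constants, for the undirected \ER{} graph.
\end{theorem}

We have not optimized $C$, $c$ or the exponent in \eqref{eq-range}. The questions in \cite{DHS25} about bounded degrees and adaptive initial conditions are not addressed here.

\section{Preliminaries}\label{sec-prelim}

Put $d=np$ and $\lambda=d^{-2/5}$. By \eqref{eq-range},
\begin{equation}\label{eq-lambda}
\sqrt{(\log n)/d}=o(\lambda),\qquad \lambda\log n=o(1),\qquad \lambda^3\log n=o(1/d).
\end{equation}
All asymptotic notation refers to $n\to\infty$ and is uniform in everything else. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Configurations are column vectors and distributions are row vectors. Let $\one$ be the all-ones column, $u=\one^{\top}/n$ the uniform distribution, and $\bar x=ux$ the average of $x$.

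\subsection{Properties of random graphs}

For a directed graph with positive out-degrees, let $P$ be the random walk matrix: $P_{ij}=1/d_i$ if $j\in\N_i$, and $P_{ij}=0$ otherwise. Set $B=P-\one u$. Then $Bx=Px-\bar x\one$ and $B\one=0$. By induction on $k$,
\begin{equation}\label{eq-PB}
vP^k=vB^k\qquad\text{for every row vector $v$ with $v\one=0$.}
\end{equation}

\begin{definition}
A directed graph on $[n]$ is \emph{admissible} if $\|B\|\le\lambda$ and all its in-degrees and out-degrees lie in $[(1-\lambda)d,(1+\lambda)d]$.
\end{definition}

The graph $G^*$ is admissible with probability $1-o(1)$; the routine verification is in Appendix~\ref{app-admissible}. For the rest of this section, fix an admissible graph and a stationary distribution $\pi$ of $P$. For $x\in\{\pm1\}^n$ define $\sigma(x)\in[0,1]$ by
\[
\sigma(x)^2=\sum_i\pi_i(x_i-\pi x)^2=1-(\pi x)^2.
\]

\begin{lemma}\label{lem-pi}
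We have $\pi_i=(1+o(1))/n$ for all $i$. Moreover, for every $x\in\{\pm1\}^n$,
\begin{equation}\label{eq-contraction}
\sum_i\pi_i\big((Px)_i-\pi x\big)^2\le4\lambda^2\sigma(x)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $k=\lceil\log n\rceil$. The column sums of $P$ are $1+O(\lambda)$, so each entry of $uP^k$ is $(1+O(\lambda))^k/n=(1+o(1))/n$. By \eqref{eq-PB}, $\|\pi-uP^k\|=\|(\pi-u)B^k\|\le2\lambda^k=o(1/n)$. This proves the first claim.

Since $\pi P=\pi$, the left side of \eqref{eq-contraction} is the variance of $Px$ under $\pi$. Centering at $\bar x$ instead of the mean can only increase it. As $Px-\bar x\one=B(x-(\pi x)\one)$, it is at most
\[
\pi_{\max}\,\lambda^2\|x-(\pi x)\one\|^2\le\frac{\pi_{\max}}{\pi_{\min}}\,\lambda^2\sigma(x)^2\le4\lambda^2\sigma(x)^2.\qedhere
\]
\end{proof}

\subsection{Linear statistics of the voter model}

We adopt the convention $x^{(-1)}=0$. Then for every $t\ge0$, given the past, the coordinates of $x^{(t)}$ are independent signs with mean vector $Px^{(t-1)}$. We write $\eta^{(t)}=x^{(t)}-Px^{(t-1)}$ for the noise.

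\begin{lemma}\label{lem-linear}
The following hold for every $t\ge-1$.
\begin{enumerate}
\item[\rm(i)] If $v\one=0$, then $\Pb\big[|vx^{(t)}|>5\|v\|\sqrt{\log n}\,\big]\le2n^{-6}$.
\item[\rm(ii)] If $v=u$ or $v=\pi$, then $\E[(vx^{(t)})^2]\le4(t+1)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iterating the definition of the noise gives $vx^{(t)}=\sum_{s=0}^t\sum_i(vP^{t-s})_i\,\eta_i^{(s)}$. The $\eta_i^{(s)}$ are martingale differences, each conditionally confined to an interval of length $2$. With $\Sigma=\sum_{k=0}^t\|vP^k\|^2$, orthogonality and the Azuma--Hoeffding inequality give
\[
\E[(vx^{(t)})^2]\le\Sigma,\qquad\Pb[|vx^{(t)}|>r]\le2e^{-r^2/(2\Sigma)}.
\]
In case (i), \eqref{eq-PB} yields $\Sigma\le\|v\|^2/(1-\lambda^2)\le2\|v\|^2$. For (ii), every distribution $\mu$ satisfies $\|\mu P\|=\|u+\mu B\|\le n^{-1/2}+\lambda\|\mu\|$. Since $\|v\|\le2n^{-1/2}$, induction gives $\|vP^k\|\le2n^{-1/2}$ for all $k$.
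\end{proof}

\section{Proof of Theorem~\ref{thm-positive}}\label{sec-positive}

It suffices to fix an admissible $G^*$ and recover it with probability at least $0.96-o(1)$.

\subsection{The recovery algorithm}

Let $L=\min\{T,\lfloor n/200\rfloor\}$ and $R=\lceil2\cdot10^5d^2\log n\rceil$. Then $R\le n^3$, and \eqref{eq-positive} gives $R\le ML$. Let $\mathcal I$ consist of the first $R$ pairs $(m,t)$, in lexicographic order, with $1\le m\le M$ and $0\le t<L$. For all $i\ne j$, compute
\[
S_{ij}=\sum_{(m,t)\in\mathcal I}\big(x_{m,i}^{(t+1)}-\bar x_m^{(t)}\big)\big(x_{m,j}^{(t)}-\bar x_m^{(t-1)}\big),
\qquad
V=\sum_{(m,t)\in\mathcal I}\Big(1-\big(\bar x_m^{(t-1)}\big)^2\Big).
\]
The output $\widehat G$ contains the edge $i\to j$ exactly when
\begin{equation}\label{eq-test}
S_{ij}+\frac Vn>\frac V{2d}.
\end{equation}
The running time is $\widetilde O(n^2R)=\widetilde O(n^4p^2)$.

\subsection{Analysis of the recovery algorithm}

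\begin{lemma}\label{lem-S}
With probability $1-o(1)$, we have $|S_{ij}-B_{ij}V|\le R/(8d)$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Let $Y_{m,t}$ be the $(m,t)$ summand of $S_{ij}$, so $|Y_{m,t}|\le4$. For $t\ge-1$, let $\mathcal F_{m,t}$ be generated by the first $m-1$ trajectories and by the $m$-th trajectory up to time $t$.

\emph{The martingale part.} Each of
\[
Y_{m,t}-\E[Y_{m,t}\mid\mathcal F_{m,t}]\qquad\text{and}\qquad\E[Y_{m,t}\mid\mathcal F_{m,t}]-\E[Y_{m,t}\mid\mathcal F_{m,t-1}]
\]
is a martingale difference sequence along $\mathcal I$, bounded by $8$. By Azuma--Hoeffding, each of the two sums exceeds $R/(20d)$ in absolute value with probability at most $2\exp(-R/(51200d^2))\le2n^{-3}$. So with probability $1-o(1)$, for all $i\ne j$,
\begin{equation}\label{eq-martingale}
\Big|S_{ij}-\sum_{(m,t)\in\mathcal I}\E[Y_{m,t}\mid\mathcal F_{m,t-1}]\Big|\le\frac R{10d}.
\end{equation}

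\emph{The drift part.} Write $z=x_m^{(t-1)}$ and $x=x_m^{(t)}$. Then $\E[Y_{m,t}\mid\mathcal F_{m,t}]=(Bx)_i\,(x_j-\bar z)$. Given $\mathcal F_{m,t-1}$, the two factors have means $(BPz)_i=(B^2z)_i$ and $(Bz)_j$. The coordinates of $x$ are conditionally independent, so the covariance of the factors is $B_{ij}$ times the variance of $x_j$. Hence
\begin{equation}\label{eq-identity}
\E[Y_{m,t}\mid\mathcal F_{m,t-1}]=B_{ij}\big(1-(Pz)_j^2\big)+(B^2z)_i\,(Bz)_j.
\end{equation}
The rows of $B$ and $B^2$ sum to zero and have norms at most $\lambda$ and $\lambda^2$. Apply Lemma~\ref{lem-linear}(i) to them and take a union bound over $2nR\le2n^4$ events. With probability $1-o(1)$,
\[
\|Bz\|_\infty\le5\lambda\sqrt{\log n}\quad\text{and}\quad\|B^2z\|_\infty\le5\lambda^2\sqrt{\log n}\qquad\text{for all }(m,t)\in\mathcal I.
\]
Also $|B_{ij}|\le2/d$ and $|(Pz)_j^2-\bar z^2|\le2|(Bz)_j|$. Thus \eqref{eq-identity} differs from $B_{ij}(1-\bar z^2)$ by at most $20\lambda\sqrt{\log n}/d+25\lambda^3\log n$, which is $o(1/d)$ by \eqref{eq-lambda}. Summing over $\mathcal I$ and using \eqref{eq-martingale} proves the lemma.
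\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-positive}]
By Lemma~\ref{lem-linear}(ii), the nonnegative variable $R-V$ has mean at most $4RL/n\le R/50$. Markov's inequality gives $V\ge R/2$ with probability at least $0.96$. If this and the conclusion of Lemma~\ref{lem-S} hold, then
\[
\Big|\frac{S_{ij}}V+\frac1n-P_{ij}\Big|\le\frac1{4d}\qquad\text{for all }i\ne j.
\]
Since $P_{ij}=(1+o(1))/d$ on edges and $P_{ij}=0$ elsewhere, the test \eqref{eq-test} classifies every pair correctly.
\end{proof}

\section{Proof of Theorem~\ref{thm-negative}}\label{sec-negative}

Let $K_G(x,\cdot)$ be the transition kernel of the voter model on $G$, and let $\Pb_G$ be the corresponding law of $\mathbf X$. Put $\varepsilon=n^{-2}$. For a graph $H$, define a \emph{reference kernel} $Q_H(x,\cdot)$ as follows. The consensus states $\pm\one$ are absorbing. From any other state $x$, the vertices update independently, and $i$ takes the opinion $y\in\{\pm1\}$ with probability
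\[
\frac{|\{j\in\N_i(H):x_j=y\}|+\varepsilon}{|\N_i(H)|+2\varepsilon}.
\]
Let $\Qb_H$ be the law of $M$ independent trajectories of this chain, each of length $T$ and with a uniform start. The theorem reduces to the following estimate.

\begin{proposition}\label{prop-KL}
If $G$ is admissible and $e$ is a uniformly random edge of $G$, then
\[
\E_e\KL(\Pb_G\,\|\,\Qb_{G-e})\le\frac{4096\,M\min\{T,n\}}{d^2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-negative} assuming Proposition~\ref{prop-KL}]
This is Fano's argument. By fixing any internal randomness, we may assume that $\widetilde G$ is deterministic. Let $G$ have the law of $G^*$ conditioned on admissibility, an event of probability $1-o(1)\ge1/2$. Let $e$ be a uniform edge of $G$. Denote by $\nu_1$ and $\nu_0$ the laws of $(G,e,\mathbf X)$ when $\mathbf X$ is drawn from $\Pb_G$ and from $\Qb_{G-e}$, respectively. Let $\mathcal E=\{\widetilde G(\mathbf X)=G\}$.

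We first show that $\nu_0(\mathcal E)\le2/n$. Consider a graph $H$ with $h$ edges and $a(H)\ge1$ absent edges. The weight $\omega(H)=\Pb[G^*=H+f]/(h+1)$ is the same for every absent edge $f$, and $\sum_Ha(H)\omega(H)=\Pb[G^*\text{ has an edge}]\le1$. If some $H+f$ is admissible, then $a(H)\ge n$, because $d\le n/2$. For fixed $H$, the events $\{\widetilde G=H+f\}$ are disjoint. Therefore
\[
\nu_0(\mathcal E)\le2\sum_{H:\,a(H)\ge n}\omega(H)\sum_{f\notin H}\Qb_H[\widetilde G=H+f]\le2\sum_{H:\,a(H)\ge n}\omega(H)\le\frac2n.
\]
Now apply the data-processing inequality to the indicator of $\mathcal E$, and then use Proposition~\ref{prop-KL} and \eqref{eq-negative}:
\begin{equation}\label{eq-Fano}
\nu_1(\mathcal E)\log\frac n2-\log2\le\KL(\nu_1\,\|\,\nu_0)=\E_{G,e}\KL(\Pb_G\,\|\,\Qb_{G-e})\le4096\,c\log n.
\end{equation}
Hence $\Pb[\widetilde G=G^*]\le\nu_1(\mathcal E)+o(1)\le4096\,c+o(1)<0.1$.
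\end{proof}

\subsection{Key lemmas on the dynamics}

Fix an admissible graph $G$. Define $\rho(x)=1/\sigma(x)$ for $x\ne\pm\one$, and $\rho(\pm\one)=0$. The first lemma bounds the divergence in a single round by a multiple of $\rho$.

\begin{lemma}\label{lem-step}
For every $x\in\{\pm1\}^n$ and a uniformly random edge $e$ of $G$,
\[
\E_e\KL\big(K_G(x,\cdot)\,\|\,Q_{G-e}(x,\cdot)\big)\le\frac{8\rho(x)}{d^2}.
\]
\end{lemma}

\begin{proof}
Both sides vanish at $\pm\one$, so let $x\ne\pm\one$, and write $\sigma=\sigma(x)$ and $w=\pi x$. Let $\Lambda$ be the set of vertices $i$ such that some opinion occurs exactly once in $\N_i$. We claim that
\begin{equation}\label{eq-lone}
\pi(\Lambda)\le8\lambda/\sigma.
\end{equation}
We may assume $\sigma>8\lambda$. For $i\in\Lambda$ we then have $1-|(Px)_i|=2/d_i\le4\lambda^2\le\sigma^2/4$, whereas $1-|w|\ge\sigma^2/2$. So $|(Px)_i-w|\ge\sigma^2/4$ on $\Lambda$. Chebyshev's inequality and \eqref{eq-contraction} give $\pi(\Lambda)\le(8\lambda/\sigma)^2$, which implies \eqref{eq-lone}.

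Both kernels are product measures, so the divergence is a sum over vertices. Let $e=(i\to j)$. At a vertex $\ell\ne i$ the likelihood ratio is at most $1+2\varepsilon/d_\ell$. These vertices together contribute at most $2n\varepsilon/d_{\min}\le2/d_{\min}^2$, where $d_{\min}=\min_\ell d_\ell$.

To treat the vertex $i$, let $k_y$ be the number of vertices of $\N_i$ with opinion $y$. With sums restricted to $k_y\ge1$, its contribution is
\begin{align*}
D_{ij}&=\sum_y\frac{k_y}{d_i}\log\Big(\frac{k_y}{d_i}\cdot\frac{d_i-1+2\varepsilon}{k_y-\mathbf 1_{\{x_j=y\}}+\varepsilon}\Big)\\
&\le\frac{2\varepsilon-1}{d_i}+\sum_y\mathbf 1_{\{x_j=y\}}\frac{k_y}{d_i}\log\frac{k_y}{k_y-1+\varepsilon}.
\end{align*}
Given $i$, the vertex $j$ is uniform in $\N_i$, so $x_j=y$ with probability $k_y/d_i$. Hence
\[
\E[D_{ij}\mid i]\le\frac{2\varepsilon-1}{d_i}+\frac1{d_i^2}\sum_yk_y^2\log\frac{k_y}{k_y-1+\varepsilon}.
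\]
A summand with $k_y\ge2$ is at most $k_y^2/(k_y-1)\le k_y+2$. There is a summand with $k_y=1$ only if $i\in\Lambda$; it is then unique and equals $2\log n$. Since $\sum_yk_y=d_i$, the terms $\pm1/d_i$ cancel. Using $2\varepsilon d_i\le1$, we get
\[
\E[D_{ij}\mid i]\le\frac{5+2\log n\cdot\mathbf 1_{\{i\in\Lambda\}}}{d_i^2}.
\]
Finally, $e$ starts at $i$ with probability $d_i/\sum_\ell d_\ell\le2\pi_i$. By \eqref{eq-lone}, the expected divergence is at most
\[
\frac{7+32\lambda(\log n)/\sigma}{d_{\min}^2}\le\frac8{\sigma d^2},
\]
because $\sigma\le1$, $\lambda\log n=o(1)$ and $d_{\min}=(1+o(1))d$.
\end{proof}

The second lemma sums $\rho$ along a trajectory, using a symmetric form of the potential of \cite{BGKM16,CR16}.

\begin{lemma}\label{lem-potential}
The voter model on $G$ satisfies $\sum_{t=0}^{T-1}\E\rho(x^{(t)})\le512\min\{T,n\}$.
\end{lemma}

\begin{proof}
For $w\in[-1,1]$ let $\psi(w)=2-\sqrt{1+w}-\sqrt{1-w}$. The bounds $1+\frac w2-\frac{w^2}2\le\sqrt{1+w}\le1+\frac w2$ show that $0\le\psi(w)\le w^2$. We claim that
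\begin{equation}\label{eq-drift}
\E\big[\psi(\pi x^{(t+1)})\mid x^{(t)}=x\big]-\psi(\pi x)\ge\frac{\rho(x)}{64n}.
\end{equation}
Granting this, we sum over $t$ and apply Lemma~\ref{lem-linear}(ii) to obtain
\[
\sum_{t=0}^{T-1}\E\rho(x^{(t)})\le64n\,\E\big[(\pi x^{(T)})^2\big]\le64n\min\Big\{1,\frac{8T}n\Big\}\le512\min\{T,n\}.
\]

Both sides of \eqref{eq-drift} vanish at $\pm\one$. So condition on $x^{(t)}=x\ne\pm\one$, and write $\sigma=\sigma(x)$ and $w=\pi x$. Then $\pi x^{(t+1)}=w+\Delta$, where $\Delta=\sum_i\pi_i\eta_i^{(t+1)}$ is a sum of independent centered variables bounded by $2\pi_{\max}$. Their second and third moments add, so $|\E\Delta^3|\le2\pi_{\max}\E\Delta^2$. Moreover, by Lemma~\ref{lem-pi},
\begin{equation}\label{eq-variance}
\E\Delta^2=\sum_i\pi_i^2\big(1-(Px)_i^2\big)\ge\pi_{\min}\Big(\sigma^2-\sum_i\pi_i\big((Px)_i-w\big)^2\Big)\ge\frac{\sigma^2}{2n}.
\end{equation}
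Choose a sign and let $a=1\pm w$. Both opinions are present in $x$, so $a\ge2\pi_{\min}\ge\frac43\pi_{\max}$. Taylor's theorem gives $\sqrt{1+h}\le1+\frac h2-\frac{h^2}8+\frac{h^3}{16}$ for all $h\ge-1$. Taking $h=\pm\Delta/a$, we find
\[
\sqrt a-\E\sqrt{a\pm\Delta}\ge\frac{\E\Delta^2}{8a^{3/2}}\Big(1-\frac{\pi_{\max}}a\Big)\ge\frac{\E\Delta^2}{32a^{3/2}}.
\]
The left side of \eqref{eq-drift} is the sum of these two nonnegative differences. For one of them, $a=1-|w|\le\sigma^2$, so \eqref{eq-variance} bounds it below by $1/(64n\sigma)$. This proves \eqref{eq-drift}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-KL}}

The two chains have the same initial law, and the law of $x^{(t)}$ under $\Pb_G$ does not depend on $e$. The chain rule for $\KL$, followed by Lemmas~\ref{lem-step} and~\ref{lem-potential}, gives
\begin{align*}
\E_e\KL(\Pb_G\,\|\,\Qb_{G-e})
&=M\sum_{t=0}^{T-1}\sum_x\Pb_G[x_1^{(t)}=x]\;\E_e\KL\big(K_G(x,\cdot)\,\|\,Q_{G-e}(x,\cdot)\big)\\
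&\le\frac{8M}{d^2}\cdot512\min\{T,n\},
\end{align*}
where $x_1^{(t)}$ denotes the state of the first trajectory. This proves the proposition, and with it Theorem~\ref{thm-negative}.\qed

\appendix

\section{Admissibility of the random graph}\label{app-admissible}

We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tro12} in the following form. Let $Z_k$ be finitely many independent centered real $r\times r$ random matrices with $\|Z_k\|\le1$. If $\sum_k\E Z_kZ_k^\top$ and $\sum_k\E Z_k^\top Z_k$ have norm at most $d$, then for all $s\ge0$,
\[
\Pb\Big[\Big\|\sum_kZ_k\Big\|\ge s\Big]\le2r\exp\Big(-\frac{s^2/2}{d+s/3}\Big).
\]
For $s=3\sqrt{d\log n}$ the right side is at most $2rn^{-2}$, and $s+1=o(\lambda d)$ by \eqref{eq-lambda}.

Let $A$ be the adjacency matrix of $G^*$. Apply the inequality with $r=1$ to the centered row and column sums of $A$. Apply it also with $r=n$ to the matrices $(A_{ij}-p)E_{ij}$, $i\ne j$, where $E_{ij}$ is the matrix unit; both variance sums equal $(n-1)p(1-p)I$. With probability $1-O(1/n)$, all degrees are then within $s+1$ of $d$, and $\|A-d\one u\|\le s+1$. In particular $\|A\|\le2d$. With $D=\operatorname{diag}(d_1,\dots,d_n)$, it follows that
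\[
\|B\|\le\|D^{-1}-d^{-1}I\|\,\|A\|+d^{-1}\|A-d\one u\|=O(s/d)=o(\lambda).
\]
Hence $G^*$ is admissible with probability $1-o(1)$.

\section{Proof of Theorem~\ref{thm-undirected}}\label{app-undirected}

Regard an undirected graph as a symmetric directed graph. Appendix~\ref{app-admissible} applies with the summands $(A_{ij}-p)(E_{ij}+E_{ji})$, $i<j$, which have the same norm bound and variance sums. Sections~\ref{sec-prelim} and~\ref{sec-positive} and Lemma~\ref{lem-potential} concern an arbitrary admissible graph and need no change.

In Section~\ref{sec-negative}, let $e=\{i,j\}$ be a uniform undirected edge. Its deletion changes two neighborhoods, so in Lemma~\ref{lem-step} the term $D_{ij}$ becomes $D_{ij}+D_{ji}$. A uniformly oriented copy of $e$ is a uniform directed edge, so the mean of this term is twice that in the directed case. Thus Lemma~\ref{lem-step} and Proposition~\ref{prop-KL} hold with doubled constants. The proof that $\nu_0(\mathcal E)\le2/n$ is the same, with $h$ and $a(H)$ counting undirected edges. Then \eqref{eq-Fano}, with its last term doubled, bounds the success probability by $8192\,c+o(1)<0.1$.\qed

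\end{document}
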